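\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tP}{\tilde{\mathcal{P}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tb}{\tilde{\beta}}

\title[Alternatives detected by comparison curve tests]{The alternatives detected by goodness-of-fit tests based on the comparison curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ducharme \& Ledwina (2024) proposed data driven $\chi^2$-type tests for a simple hypothesis and for Gaussianity, and proved them consistent under a fixed alternative. Their results limit the growth of the grid and, for Gaussianity, require a finite fourth moment and a bounded density. We remove these conditions by bounding the type II error for every sample size, grid and distribution. We then describe which sequences of alternatives are detected. For the simple hypothesis the description has a sharp constant. For Gaussianity it is sharp up to a constant and assumes nothing about the alternatives. It yields the exact separation rate of both tests, and a necessary and sufficient condition for the test of Gaussianity to detect a normal contamination.
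\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are drawn independently from an unknown cumulative distribution function (CDF) $F$, and that a model for $F$ is checked by a goodness-of-fit test. If the model passes, the user needs to know which departures have been ruled out. Consistency under a fixed alternative is only a first answer, since it does not say how large a departure must be for a given $n$.

Ducharme \& Ledwina (2024), hereafter DL, standardize the difference between the empirical CDF and the model, and evaluate the resulting \emph{comparison curve} on nested dyadic grids with at most $D(n)$ points. The values are drawn as the bars of a \emph{B-plot}. Their test statistic is the sum of the squared bars on a grid chosen by a penalized rule, whose penalty is set by a preliminary \emph{oracle} test. They prove two results for a fixed continuous alternative $F$ and $D(n)\to\infty$. Their Proposition 1 gives consistency for a simple hypothesis when $D(n)=o(n^{u})$ for some $u<1$. Their Proposition 2 gives consistency for the Gaussian model when $D(n)=o(n^{1/2})$ and $F$ has a finite fourth moment and a bounded density. The restrictions matter: the simulations in DL use $127$ and $31$ bars with $n=100$, and heavy tails are a common reason for Gaussianity to fail. Bounds on the grid also appear in the two-sample results of Ledwina \& Zagda\'nski (2024).

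Two lines of earlier work go further for other statistics. The first concerns fixed alternatives. The use of the distance from $F$ to the whole Gaussian family goes back to Kac, Kiefer \& Wolfowitz (1955), and Cs\"org\H{o} (1989) proved consistency without moment conditions for a test based on the characteristic function. The second concerns alternatives that move with $n$. Ermakov (2020a,\,b) gives necessary and sufficient conditions for the Cram\'er--von Mises, $\chi^2$ and Kolmogorov tests to keep their power above their level. \'Cmiel, Inglot \& Ledwina (2020) compute intermediate efficiencies of weighted statistics. This second line is the closest to ours, and we borrow from it the idea of measuring an alternative by the population version of the statistic. It deals, however, with simple hypotheses and with statistics that involve no selection rule.

We study the two tests of DL without modifying them. Propositions \ref{p1} and \ref{p3} give exponential bounds on the type II error, and show that $D(n)\to\infty$ alone ensures consistency under every alternative. Propositions \ref{p2} and \ref{p4} treat arbitrary sequences of alternatives and contain converses. The hardest converse is the one for Gaussianity, where the estimators need not be $n^{1/2}$-consistent and $F$ may have jumps or flat parts.

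Section 2 deals with the simple hypothesis and Section 3 with the Gaussian model. Section 4 discusses the results. All proofs are in the Appendix.

\section{Testing a simple null hypothesis}

\subsection{The comparison curve and the data driven test}

The level $\alpha\in(0,1)$ is fixed, $F$ is any CDF and $\hat F_n$ is the empirical CDF. The \emph{critical value} of a statistic is the smallest number that it exceeds with null probability at most $\alpha$. A test is \emph{consistent under} $(F_n)$ if its power under $F_n$, at sample size $n$, tends to 1.

Put $q(p)=p(1-p)$, $N_s=2^{s+1}$, $d(s)=N_s-1$ and $p_{s,j}=j/N_s$ for $1\le j\le d(s)$. The user chooses the finest level $S=S(n)\ge1$. We write $N=N_S$ and $D=D(n)=N-1$.

Consider $\mathbb H_0:F=F_0$, with $F_0$ continuous. Let $H=F\circ F_0^{-1}$ and $\hat H=\hat F_n\circ F_0^{-1}$, and set
\[
\CC(p)=\frac{p-H(p)}{q(p)^{1/2}},\qquad
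\widehat{\CC}(p)=\frac{p-\hat H(p)}{q(p)^{1/2}},\qquad
\cP_{d(s)}=n\sum_{j=1}^{d(s)}\widehat{\CC}(p_{s,j})^2 .
\]
For $a\ge0$, let $A(a)$ be the smallest $d(s)$, $0\le s\le S$, that maximizes $\cP_{d(s)}-a\,d(s)$. Call $a$ \emph{admissible} if $\pr(A(a)=1)\ge1-\alpha$ under the null hypothesis, and let $a_n$ be admissible. The oracle is $\cM=\max_j n^{1/2}|\widehat{\CC}(p_{S,j})|$, with critical value $m_n$. The selected dimension is $R=A(0)$ if $\cM>m_n$, and $R=A(a_n)$ otherwise. The test rejects when $\cP_R$ exceeds its critical value $c_n$.

DL recommend a constant $a_n$. We assume only that $(a_n)$ is bounded, which holds for the smallest admissible values by Lemma \ref{null}.

\subsection{Type II error for a given sample size}

We measure an alternative by its Cram\'er--von Mises distance from $F_0$ and by the size of its population B-plot:
\[
\delta_0(F)^2=\int_0^1(H(p)-p)^2\,dp,\qquad
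\Gamma_n(F)^2=\frac nN\sum_{j=1}^{D}\CC(p_{S,j})^2 .
\]

\begin{proposition}\label{p1}
Let $K=(a_n+1/\alpha)^{1/2}$. For all $n$, $S$ and $F$,
\begin{align}
\pr(\cP_R\le c_n)&\le 2\exp\Bigl\{-2\bigl[n^{1/2}(\delta_0(F)-1/N)-K\bigr]_+^2\Bigr\},\label{b1}\\
\pr(\cP_R\le c_n)&\le \exp\Bigl\{-\frac{[\Gamma_n(F)-K]_+^2}{2+4\,\Gamma_n(F)\,((S+1)/n)^{1/2}}\Bigr\}.\label{b2}
\end{align}
In particular, if $S(n)\to\infty$ at any rate, the test is consistent under every $F\ne F_0$.
\end{proposition}

\subsection{Sequences of alternatives}

Let $B$ be a Brownian bridge and let $\Psi$ be the CDF of $W=\int_0^1B^2/q$, the limit found by Anderson \& Darling (1952). It is continuous and strictly increasing on $[0,\infty)$, with $\Psi(0)=0$.

\begin{proposition}\label{p2}
Assume that $S(n)\to\infty$, $S(n)=o(n)$ and $a_n\to a_\infty$. Let $\kappa$ be the unique positive solution of
\begin{equation}\label{kappa}
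\alpha\,\Psi(\kappa)=(1-\alpha)\{1-\Psi(\max(\kappa,a_\infty))\}.
\end{equation}
Then $c_n/N\to\kappa$. Moreover, for $b\in[0,\infty]$, consider the sequences $(F_n)$ with $\Gamma_n(F_n)^2\to b$.
\begin{enumerate}
\item[(i)] The test is consistent under all of them if and only if $b=\infty$.
\item[(ii)] It is consistent under at least one of them if and only if $b\ge\kappa$.
\item[(iii)] If $b<\kappa$, the upper limit of its power is at most $1-\Psi((\kappa^{1/2}-b^{1/2})^2)$.
\end{enumerate}
\end{proposition}

The condition on $a_n$ can always be met along subsequences. The condition $S(n)=o(n)$ allows every subexponential $D(n)$.

\begin{remark}
Some bound on $S(n)$ is needed in (i). Suppose that $S/n\to\infty$, and contaminate $F_0$ by a mass $\epsilon=n^{-1}(n/S)^{1/4}$ placed to the left of $F_0^{-1}(1/N)$. Then $\Gamma_n^2\asymp n\epsilon^2S\to\infty$. As $n\epsilon\to0$, no test of level $\alpha$ is consistent.
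\end{remark}

\section{Testing the composite Gaussian hypothesis}

\subsection{The test with estimated parameters}

The null hypothesis is now $\mathbb H:F(x)=\Phi((x-\beta_1)/\beta_2)$ for some $\beta\in\mathbb R\times(0,\infty)$. Write $\varphi=\Phi'$, $z_p=\Phi^{-1}(p)$ and $\sigma(p)^2=q(p)-\varphi(z_p)^2(1+z_p^2/2)$. Let
\[
H_\beta(p)=F(\beta_1+\beta_2z_p),\qquad \CC(p;\beta)=\frac{p-H_\beta(p)}{\sigma(p)},
\]
and define $\hat H_\beta$ and $\widehat{\CC}(p;\beta)$ with $\hat F_n$ in place of $F$. Let $\tb$ consist of the sample mean and standard deviation (with divisor $n$), and put
\[
\tP_{d(s)}=n\sum_{j=1}^{d(s)}\widehat{\CC}(p_{s,j};\tb)^2 .
\]
The rule $\tilde A(a)$ and a bounded admissible sequence $\tilde a_n$ are defined from these statistics as in Section 2.1. The oracle is the statistic of del Barrio et al.\ (1999),
\[
\mathcal T_n=n(1-\hat r^2),\qquad \hat r=\tb_2^{-1}\int_0^1\hat F_n^{-1}(p)\,z_p\,dp .
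\]
DL select $\tilde Q=\tilde A(1.5)$ if $\mathcal T_n$ exceeds its critical value, and $\tilde Q=\tilde A(\tilde a_n)$ otherwise. The test rejects when $\tP_{\tilde Q}$ exceeds its critical value $\tilde c_n$. Since we allow atoms, we also reject when all observations coincide.

\subsection{Consistency without conditions on the alternative}

The distance from $F$ to the model is given by
\[
\delta(F)^2=\inf_\beta\int_0^1(H_\beta(p)-p)^2\,dp .
\]

\begin{proposition}\label{p3}
There is a constant $K$, depending only on $\alpha$ and $\sup_n\tilde a_n$, such that for all $n\ge2$, $S$ and $F$,
\[
\pr(\mathbb H\text{ is accepted})\le 2\exp\Bigl\{-2\bigl[n^{1/2}(\delta(F)-1/N)-K\bigr]_+^2\Bigr\}.
\]
In particular, if $S(n)\to\infty$ at any rate, the type II error tends to zero exponentially fast under every $F$ outside the Gaussian model.
\end{proposition}

\begin{remark}\label{r2}
If $S(n)\to\infty$, both tests remain consistent under every fixed alternative when the admissible penalties are unbounded. Thus Propositions 1 and 2 of DL are covered for any choice of these penalties.
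\end{remark}

\subsection{Sequences of alternatives}

The distance $\delta$ does not determine the power. A few outliers hardly change $\delta(F)$, yet they can pull $\tb$ away from the best fitting parameter and so cause rejection. The relevant quantity is the population B-plot at the estimated parameter. Define
\[
\Lambda_n(F,\beta)^2=\max_{0\le s\le S}\ \frac{n}{N_s+\tilde c_n}\sum_{j=1}^{d(s)}\CC(p_{s,j};\beta)^2 ,
\]
with $\Lambda_n=\infty$ when $\beta_2=0$. This function is not random. The data enter the next criterion only through their mean and variance.

\begin{proposition}\label{p4}
Assume that $S(n)\to\infty$ and $S(n)=o(n)$. There is a constant $\gamma>0$, depending only on $\alpha$, such that the following holds for every sequence of CDFs $(F_n)$.
\begin{enumerate}
\item[(i)] If $\Lambda_n(F_n,\tb)\to\infty$ in probability, the test is consistent under $(F_n)$.
\item[(ii)] If the test is consistent under $(F_n)$, then $\pr(\Lambda_n(F_n,\tb)>\gamma)\to1$.
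\end{enumerate}
\end{proposition}

\subsection{Separation rate and normal contamination}

\begin{corollary}\label{c1}
Let $S(n)\to\infty$ and $r_n=\max(n^{-1/2},1/N)$. The test of $\mathbb H$ is consistent whenever $\delta(F_n)/r_n\to\infty$. It is not consistent under some sequence with $\liminf\delta(F_n)/r_n>0$. The same holds for the test of $\mathbb H_0$, with $\delta_0$ in place of $\delta$.
\end{corollary}

The contiguous alternatives in the proof show that no test can improve on the rate $n^{-1/2}$. Hence the tests are rate optimal exactly when $\liminf D(n)/n^{1/2}>0$. None of the grids allowed by Proposition 2 of DL has this property.

The second consequence concerns normal contamination, one of the families simulated in DL.

\begin{corollary}\label{c2}
Let $S(n)\to\infty$, $S(n)=o(n)$ and $F_n(x)=(1-\epsilon_n)\Phi(x)+\epsilon_n\Phi(x-\theta_n)$, where $\epsilon_n\to0$ and $\theta_n\to\infty$.
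\begin{enumerate}
\item[(i)] The test of $\mathbb H_0:F=\Phi$ is consistent if $n\epsilon_n^2\min(\theta_n^2,S)\to\infty$, and is not consistent if this quantity tends to $0$.
\item[(ii)] The test of $\mathbb H$ is consistent if and only if $\epsilon_n\min(n^{1/2}\theta_n^2,\,n)\to\infty$.
\end{enumerate}
\end{corollary}

\section{Discussion}

Consistency gives no reason to keep the grid coarse, and Corollary \ref{c1} favours at least of the order of $n^{1/2}$ bars.

Corollary \ref{c2} shows that estimating the parameters can help. With $\theta_n=n^{1/4}$, the test of Gaussianity is consistent as soon as the expected number of outliers diverges. The test that knows the parameters needs about $(n/S)^{1/2}$ of them. The corollary also shows a limitation. If $\epsilon_n=n^{-u}$ with $1/2<u<1$ and $\theta_n^2=2r\log n$, neither test is consistent for any $r$. Higher criticism, which is a maximum of standardized bars like $\cM$, detects these mixtures when $r$ is large enough (Donoho \& Jin, 2004).

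We have not identified the best constant $\gamma$ in Proposition \ref{p4}. Also, the limit $c_n/N\to\kappa$ relies on $m_n\to\infty$, which happens very slowly, so critical values should still be obtained by simulation.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Anderson, T.W. \& Darling, D.A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \emph{Ann. Math. Statist.} 23, 193--212.
\item Bhattacharya, R.N. \& Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\item Chernozhukov, V., Chetverikov, D. \& Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.
\item \'Cmiel, B., Inglot, T. \& Ledwina, T. (2020). Intermediate efficiency of some weighted goodness-of-fit statistics. \emph{J. Nonparametr. Stat.} 32, 667--703.
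\item Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. \& Mason, D.M. (1986). Weighted empirical and quantile processes. \emph{Ann. Probab.} 14, 31--85.
\item Cs\"org\H{o}, S. (1989). Consistency of some tests for multivariate normality. \emph{Metrika} 36, 107--116.
\item del Barrio, E., Cuesta-Albertos, J.A., Matr\'an, C. \& Rodr\'iguez-Rodr\'iguez, J.M. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. \emph{Ann. Statist.} 27, 1230--1239.
\item Donoho, D. \& Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\item Ducharme, G.R. \& Ledwina, T. (2024). A new set of tools for goodness-of-fit validation. \emph{Electron. J. Stat.} 18, 3170--3211. arXiv:2209.07295.
\item Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.} 1, 279--290.
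\item Ermakov, M. (2020a,\,b). On uniform consistency of nonparametric tests I, II. arXiv:2003.05619, arXiv:2004.07039.
\item Kac, M., Kiefer, J. \& Wolfowitz, J. (1955). On tests of normality and other tests of goodness of fit based on distance methods. \emph{Ann. Math. Statist.} 26, 189--211.
\item Ledwina, T. \& Zagda\'nski, A. (2024). ODC and ROC curves, comparison curves, and stochastic dominance. arXiv:2401.14094.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\end{list}}

\appendix
\section{Proofs}

\subsection{Auxiliary results}

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $s$ or $S$. Let $\iota(p)=p$ and $\beta^0=(0,1)$. Let $C_c^1$ be the set of continuously differentiable functions with compact support in $(0,1)$. Put
\[
\|g\|_s^2=\frac1{N_s}\sum_{j}\frac{g(p_{s,j})^2}{q(p_{s,j})},\qquad
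|g|_S^2=\frac1N\sum_jg(p_{S,j})^2\le\|g\|_S^2 ,
\]
and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_S$. Then $\cP_{d(s)}=nN_s\|\hat H-\iota\|_s^2$.

For a standard normal $Z$, $\sigma(p)^2$ is the residual variance of $I(Z\le z_p)$ after projection on $1,Z,Z^2$. It is therefore positive, and $\sigma^2/q\to1$ at both ends of $(0,1)$. Hence $\rho q\le\sigma^2\le q$ for an absolute $\rho>0$, and
\begin{equation}\label{equiv}
nN_s\|\hat H_{\tb}-\iota\|_s^2\le\tP_{d(s)}\le\rho^{-1}nN_s\|\hat H_{\tb}-\iota\|_s^2 .
\end{equation}
The same inequalities link $n\sum_j\CC(p_{s,j};\beta)^2$ to $H_\beta$.

Consider the blocks $J_k=\{p:2^{-k-1}<\min(p,1-p)\le2^{-k}\}$, $k\ge1$. On $J_k$ we have $1+z_p^2\asymp k$. Counting grid points gives $\|I_{J_k}\|_s^2\le8$. For $k\le s+1$, the indicator of either half of $J_k$ has squared norm at least $1/2$. We also have
\begin{equation}\label{norms}
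\sup_s\|q^{t}\|_s<\infty\quad(t>0),\qquad \|1\|_s^2=2\sum_{j<N_s}j^{-1}\le2(s+1).
\end{equation}

Every nondecreasing $G:(0,1)\to[0,1]$ satisfies
\begin{equation}\label{mono}
\tfrac13\sup|G-\iota|^3\le\int_0^1(G-\iota)^2\le\bigl(|G-\iota|_S+1/N\bigr)^2 .
\end{equation}
Indeed, if $|G(p)-p|=t$, then on one side of $p$ the deviation at distance $x<t$ is at least $t-x$. This gives the first inequality. For the second, let $y_j=G(j/N)-j/N$ and $y_0=y_N=0$. On $(j/N,(j+1)/N)$ we have $|G-\iota|\le\max\{(y_{j+1})_+,(y_j)_-\}+1/N$, and the squares of these maxima sum to at most $\sum y_j^2$.

The grids are nested, so $\cP_R\le\cP_D=\cP_{A(0)}$. By the definition of the rule, $\cP_{A(a)}\ge\cP_{d(s)}-a\,d(s)$ for every $s\le S$. Therefore
\begin{equation}\label{acc}
\text{acceptance implies}\quad \cP_{d(s)}\le c_n+a_nN_s\quad\text{for all }s\le S .
\end{equation}
The same holds for $\tP_{d(s)}$, with $\tilde c_n$ and $\bar a=\max(1.5,\sup_n\tilde a_n)$.

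We write $X_i=F^{-1}(U_i)$ with $U_i$ independent and uniform, and let $e_n$ be the empirical process of the $U_i$. Then $n^{1/2}(\hat F_n-F)=e_n\circ F$ for any $F$. Doob's inequality for the martingale $e_n(u)/(1-u)$, together with symmetry, gives
\begin{equation}\label{doob}
\E\sup_{q(u)\le t}e_n(u)^2\le32\,t,\qquad t>0 .
\end{equation}

\begin{lemma}\label{emp}
The process $e_n/q^{1/4}$ converges in law to $B/q^{1/4}$ in the supremum norm, and $\xi_n=\sup|e_n|/q^{1/4}$ is tight. There is a tight sequence $\zeta_n$ such that
\begin{equation}\label{rel}
|e_n(u)|\le\tfrac13n^{1/2}|u-p|+n^{-1/2}\zeta_n\qquad\text{whenever }q(u)>4q(p).
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{doob} over dyadic ranges of $q$ gives $\E\sup_{q\le t}e_n^2/q^{1/2}\le Ct^{1/2}$. With Donsker's theorem, this proves the first two claims, which are classical. Summing over dyadic ranges of $1+nq$ shows that $\omega_n=\sup n^{1/2}|e_n|/(1+nq)^{3/4}$ has $\E\omega_n^2\le C$. By Young's inequality, $n^{1/2}|e_n|\le nq/4+\zeta_n$ with $\zeta_n=1/4+C\omega_n^4$. Finally, $q(u)>4q(p)$ implies $|u-p|\ge q(u)-q(p)\ge3q(u)/4$.
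\end{proof}

If $|\beta-\beta^0|\le1/4$, then $|\beta_1+\beta_2z|\ge(3|z|-1)/4$. The mean value theorem and Mills' ratio then give
\begin{equation}\label{lip}
|\Phi(\beta_1+\beta_2z_p)-p|\le C|\beta-\beta^0|\,q(p)^{1/2}.
\end{equation}

\begin{lemma}\label{null}
There is a constant $K_\alpha$ such that, for all $n\ge2$ and $S$, both $c_n$ and $\tilde c_n$ are at most $K_\alpha N$, and the penalty $2K_\alpha$ is admissible for both tests.
\end{lemma}

\begin{proof}
Under $\mathbb H_0$, $\sup_s\cP_{d(s)}/N_s\le C\xi_n^2$ by \eqref{norms}. Under $\mathbb H$ we may take $F=\Phi$. On the event $|\tb-\beta^0|\le1/4$, \eqref{lip} gives $q\circ H_{\tb}\le Cq^{1/2}$, and so
\[
n^{1/2}|\hat H_{\tb}-\iota|\le C\bigl(\xi_n+n^{1/2}|\tb-\beta^0|\bigr)q^{1/8}.
\]
Thus $\sup_s\tP_{d(s)}/N_s=O_P(1)$. This supremum is also finite for each fixed $n$, because the standardized observations lie in $[-n^{1/2},n^{1/2}]$.

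Choose $K_\alpha$ so that each supremum exceeds it with probability at most $\alpha$, for all $n\ge2$. The bound on the critical values follows. For $s\ge1$, the inequality $\cP_{d(s)}\le K_\alpha N_s$ implies $\cP_{d(s)}-\cP_1\le2K_\alpha(d(s)-1)$, and likewise for $\tP$. This gives admissibility.
\end{proof}

From Lemma \ref{null}, \eqref{equiv}, \eqref{norms} and \eqref{lip} we obtain
\begin{gather}
c\,n^{1/2}|H_\beta-\iota|_S\le\Lambda_n(F,\beta)\le Cn^{1/2}\sup_s\|H_\beta-\iota\|_s,\label{Lam}\\
\Lambda_n(\Phi,\beta)\le Cn^{1/2}|\beta-\beta^0|\qquad\text{if }|\beta-\beta^0|\le1/4.\label{Lam0}
\end{gather}

\subsection{Proof of Proposition \ref{p1}}

Under $\mathbb H_0$ we have $\E\cP_D=D$, so $c_n\le D/\alpha$ by Markov's inequality. By \eqref{acc}, acceptance implies $\|\hat H-\iota\|_S\le Kn^{-1/2}$. In that case \eqref{mono} gives
\[
\delta_0(F)\le\sup|\hat F_n-F|+Kn^{-1/2}+1/N .
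\]
The inequality $\pr(n^{1/2}\sup|\hat F_n-F|\ge t)\le2e^{-2t^2}$ of Massart (1990) yields \eqref{b1}. Consistency follows, since $\delta_0(F)=0$ forces $H=\iota$ and hence $F=F_0$.

For \eqref{b2}, let $\Delta=\|H-\iota\|_S=n^{-1/2}\Gamma_n(F)$, and suppose that $t=\Delta-Kn^{-1/2}>0$. The variables
\[
Y_i=\Delta^{-1}\bigl\langle I(X_i\le F_0^{-1}(\cdot))-H,\;H-\iota\bigr\rangle
\]
are independent and centred, with $|Y_i|\le\|1\|_S$. Since $q\circ H\le q+|H-\iota|$,
\[
\E Y_i^2\le\frac1N\sum_j\frac{q(H(p_{S,j}))}{q(p_{S,j})}\le1+\Delta\|1\|_S .
\]
Also $\Delta+\bar Y\le\|\hat H-\iota\|_S$, so acceptance implies $\bar Y\le-t$. By Bernstein's inequality and $t\le\Delta$, this has probability at most $\exp\{-nt^2/(2+\frac83\Delta\|1\|_S)\}$. Now apply \eqref{norms}. \qed

\subsection{Proof of Proposition \ref{p2}}

We first show that, under $\mathbb H_0$, the oracle behaves asymptotically like an independent coin toss.

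\begin{lemma}\label{oracle}
Let $S(n)\to\infty$ and $\ell_n=\min(S,\log n)$. Then $m_n^2=O(\ell_n)$. Under $\mathbb H_0$, the pair $(I(\cM>m_n),\,e_n/q^{1/4})$ converges in law to $(I^*,B/q^{1/4})$, where $I^*$ is a Bernoulli$(\alpha)$ variable independent of $B$.
\end{lemma}

\begin{proof}
Under $\mathbb H_0$, $\cM$ is the maximum of $|e_n|/q^{1/2}$ on the grid. By \eqref{doob}, $\E\sup_{J_k}e_n^2/q\le C$, so $\cM^2=O_P(S)$. With probability at least $1-2t$, no $U_i$ lies within $t/n$ of an endpoint, and then $e_n^2/q\le2t$ there. Counting the remaining blocks gives, for any $T=T_n\ge2$,
\begin{equation}\label{ends}
\sup_{q\le T/n}e_n^2/q=O_P(\log T).
\end{equation}
The choice $T=n$ completes the proof that $m_n^2=O(\ell_n)$.

Now take $T=(\log\log n)^3$. Let $\cM'$ be the maximum over the grid points with $q>T/n$, and $\cM''$ the maximum over the others, if there are any. We use two published results.
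\begin{itemize}
\item On a suitable space there are Brownian bridges $B_n$ such that, for $0\le\nu<1/4$, $\sup_{[1/n,1-1/n]}|e_n-B_n|/q^{1/2-\nu}=O_P(n^{-\nu})$ (Cs\"org\H{o} et al., 1986).
\item If $M$ is the largest absolute value of finitely many jointly Gaussian $N(0,1)$ variables, then $\sup_x\pr(|M-x|\le t)\le4t(1+\E M)$ (Chernozhukov, Chetverikov \& Kato, 2014).
\end{itemize}
Let $M$ be $\cM'$ computed from $B_n$. With $\nu=1/5$ we get $\cM'-M=O_P((\log\log n)^{-3/5})$. On $\{q>T/n\}$, the process $B_n/q^{1/2}$ is a time change of a stationary Ornstein--Uhlenbeck process on an interval of length $O(\log n)$. Hence $\E M=O((\log\log n)^{1/2})$, and the second result gives $\pr(\cM'=m_n)\to0$.

The points $4^{-k}$, $1\le k\le c\ell_n$, enter $M$, and the correlations between the corresponding variables are at most $1/2$. By Slepian's inequality, $M\ge c(\log\ell_n)^{1/2}$ with probability tending to 1. Thus $m_n\ge c(\log\ell_n)^{1/2}\to\infty$. If $\cM''$ involves any point, then $\ell_n\ge c\log n$, while $(\cM'')^2=O_P(\log\log\log n)$ by \eqref{ends}. So $\pr(\cM''\ge m_n)\to0$, and $\pr(\cM=m_n)\to0$. As $\pr(\cM>m_n)\le\alpha\le\pr(\cM\ge m_n)$, we conclude that $\pr(\cM>m_n)\to\alpha$.

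For independence, fix $t\in(0,1/2)$, and let $\mathcal F$ be generated by $e_n$ outside $(t,1-t)$. Because $m_n\to\infty$, the event $\{\cM>m_n\}$ differs from an event in $\mathcal F$ by a set of probability $o(1)$. Let $e_n^t$ equal $e_n$ minus its chord on $[t,1-t]$, and $0$ elsewhere. Given $\mathcal F$, the $n(1-2t+o_P(1))$ points in $(t,1-t)$ are independent and uniform. So the conditional law of $e_n^t$ tends in probability to a fixed law, and $e_n^t$ is asymptotically independent of $\{\cM>m_n\}$. By \eqref{doob}, $\E\sup|e_n-e_n^t|^2\le Ct$. Let $t\to0$ and use Lemma \ref{emp}.
\end{proof}

\emph{The critical value.} Work under $\mathbb H_0$, with an almost sure representation of the convergence in Lemma \ref{oracle}. By \eqref{norms}, $\sup_s\|e_n-B\|_s\to0$. Also $\|B\|_s^2\to W$ as $s\to\infty$, by convergence of Riemann sums. The rule $A(a_n)$ maximizes $N_s(\|e_n\|_s^2-a_n)$. If $W>a_\infty$, the maximum is eventually at $s=S$, because $N_s$ doubles at each step. If $W<a_\infty$, the maximizer stays bounded. Therefore
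\[
\cP_R/N\to W\{I^*+(1-I^*)I(W>a_\infty)\}.
\]
The limit exceeds $x>0$ with probability
\[
\alpha\{1-\Psi(x)\}+(1-\alpha)\{1-\Psi(\max(x,a_\infty))\}.
\]
This function of $x$ is continuous, and decreases strictly from a value above $\alpha$ to $0$. It equals $\alpha$ exactly when $x$ solves \eqref{kappa}. Hence $\kappa$ exists and is unique, and $c_n/N\to\kappa$.

\emph{Alternatives with $b<\infty$.} Let $H_n=F_n\circ F_0^{-1}$ and $g_n=n^{1/2}(H_n-\iota)$, so that $\|g_n\|_S^2\to b$. By \eqref{mono}, $\sup|H_n-\iota|\to0$. We claim that $\|e_n\circ H_n-e_n\|_S\to0$ in probability. For fixed $t>0$, the grid points with $q\ge t$ contribute $o_P(1)$, by the asymptotic equicontinuity of $e_n$. There are at most $4tN$ other points. Their expected contribution to $\|e_n\|_S^2$ is at most $4t$. Their expected contribution to $\|e_n\circ H_n\|_S^2$ is at most $4t+\|H_n-\iota\|_S\|1\|_S$, which is $4t+o(1)$ because $S=o(n)$. This proves the claim, and so
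\begin{equation}\label{expand}
\cP_D/N=\|e_n+g_n\|_S^2+o_P(1).
\end{equation}
Thus $(\cP_R/N)^{1/2}\le\|e_n\|_S+b^{1/2}+o_P(1)$. This proves (iii), and with it the necessity in (ii).

Let $\kappa\le b<\infty$ and $\lambda=\min(N,n)^{-1/4}$. Take $g_n(p)=t_n(1-|p-1/2|/\lambda)_+$, with $t_n>0$ chosen so that $\|g_n\|_S^2=b$. Then $t_n\asymp\lambda^{-1/2}$. The slope of $n^{-1/2}g_n$ is $O(n^{-1/8})$, so $F_n=(\iota+n^{-1/2}g_n)\circ F_0$ is a CDF for large $n$. The bar at $1/2$ has absolute value $2t_n+O_P(1)$, and $t_n/m_n\to\infty$ by Lemma \ref{oracle}. Hence $\cP_R=\cP_D$ with probability tending to 1. By the Cauchy--Schwarz inequality on the support of $g_n$, $\langle e_n,g_n\rangle=O_P(\lambda^{1/2})$. So \eqref{expand} shows that $\cP_R/N$ tends in law to $W+b$, which exceeds $\kappa$ almost surely. The test is therefore consistent under $(F_n)$.

For any $b<\infty$ we may instead take $g_n=h\in C_c^1$ with $\int h^2/q=b$. These alternatives and the null hypothesis are mutually contiguous, so the power does not tend to 1. Finally, the case $b=\infty$ follows from \eqref{b2}. \qed

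\subsection{Proofs of Proposition \ref{p3} and Remark \ref{r2}}

By \eqref{equiv}, \eqref{acc} and Lemma \ref{null}, acceptance implies $|\hat H_{\tb}-\iota|_S\le Kn^{-1/2}$ with $K^2=K_\alpha+\bar a$. Whatever the value of $\tb$, \eqref{mono} then gives
\begin{equation}\label{dkw}
\delta(F)\le|H_{\tb}-\iota|_S+1/N\le\sup|\hat F_n-F|+Kn^{-1/2}+1/N .
\end{equation}
Massart's inequality yields the bound. If $\delta(F)=0$, then by \eqref{mono} $F$ is a uniform limit of Gaussian CDFs. Such a limit is continuous and Gaussian. Hence $\delta(F)>0$ outside the model, and Proposition \ref{p3} follows.

For Remark \ref{r2}, note that our bounds on $c_n$ and $\tilde c_n$ do not involve the penalties. When the oracle rejects, the penalty is $0$ or $1.5$, and the arguments for \eqref{b1} and \eqref{dkw} apply. So it suffices to show that the oracles are consistent. For $\cM$, some dyadic bar is of order $n^{1/2}$, while $m_n^2=O(\log n)$. For $\mathcal T_n$, we have $0\le\hat r\le1$, and $2(1-\hat r)$ is the squared $L_2$-Wasserstein distance between $\Phi$ and the standardized empirical law. It tends to 0 under $\mathbb H$, so the critical value of $\mathcal T_n$ is $o(n)$. Under $F$, the Cram\'er--von Mises distance between these two laws is at least $\delta(F)-o_P(1)$. Their Wasserstein distance, and hence $\mathcal T_n/n$, therefore stays away from 0 with probability tending to 1. \qed

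\subsection{Proof of Proposition \ref{p4}}

Here $H_\beta$ is computed from $F_n$.

\emph{Part (i).} Split the grid according to whether $q(H_\beta(p))\le4q(p)$. Lemma \ref{emp} and \eqref{norms} give, for all $\beta$ and all $s\le S$ simultaneously,
\[
\|e_n\circ H_\beta\|_s\le C\xi_n+\tfrac13n^{1/2}\|H_\beta-\iota\|_s+\zeta_n(2(S+1)/n)^{1/2}.
\]
We have $n^{1/2}(\hat H_\beta-H_\beta)=e_n\circ H_\beta$. By \eqref{equiv} and \eqref{acc}, acceptance thus implies
\[
\tfrac23n^{1/2}\|H_{\tb}-\iota\|_s\le(\bar a+\tilde c_n/N_s)^{1/2}+C(\xi_n+\zeta_n),\qquad s\le S.
\]
Multiplying by $(N_s/(N_s+\tilde c_n))^{1/2}$ gives $\Lambda_n(F_n,\tb)\le C(1+\xi_n+\zeta_n)$. The right-hand side is tight, which proves (i).

\emph{Part (ii).} The constant $\gamma$ and an auxiliary constant $\eta>0$ are fixed in Step 6, and depend only on $\alpha$. Suppose that, along a subsequence,
\[
\pr(\tb\in G_n)\ge\varepsilon>0,\qquad G_n=\{\beta:\Lambda_n(F_n,\beta)\le\gamma\}.
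\]
We show that the probability of acceptance does not tend to 0. The idea is to perturb the sample so that its empirical process becomes small while $\tb$ hardly moves. The cost of the perturbation is controlled by a change of measure, as in the classical arguments of Cameron--Martin and Le Cam.

\emph{Step 1: a condition that forces acceptance.} Under $\mathbb H$, each bar is asymptotically $N(0,1)$ (Durbin, 1973; DL, Section 3.1). Let $\chi$ be the $(1-\alpha)$-quantile of $\chi^2_1$. Since $\tP_{\tilde Q}\ge\tP_1$, we have $\tilde c_n\ge\chi/2$ for large $n$. Admissibility implies $\pr(\tP_3-\tP_1\le2\tilde a_n)\ge1-\alpha$ under $\mathbb H$, so $\tilde a_n\ge\chi/4$ for large $n$. Put $a_0=\min(1,\chi/4)$ and $\eta_0=a_0/4$. We claim that, for large $n$, the test accepts whenever
\begin{equation}\label{force}
\tP_{d(s)}\le\eta_0(N_s+\tilde c_n)\qquad\text{for all }s\le S .
\end{equation}
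If level $0$ is selected, then $\tP_1\le2\eta_0+\eta_0\tilde c_n\le\tilde c_n$. If level $s\ge1$ is selected, comparison with level 0 gives $\tP_{d(s)}\ge a_0(N_s-2)\ge2\eta_0N_s$. Then \eqref{force} yields $\tP_{d(s)}\le2\eta_0\tilde c_n\le\tilde c_n$.

\emph{Step 2: passing to a convex set.} Let $\cK_n$ be the convex hull of $G_n$. Each $\beta\in\cK_n$ is a convex combination of three points of $G_n$. Since $F_n$ is monotone, $H_\beta(p)$ lies between the smallest and the largest of its values at these three points. Hence
\begin{equation}\label{hull}
\Lambda_n(F_n,\beta)^2\le3\gamma^2,\qquad\beta\in\cK_n .
\end{equation}
By \eqref{Lam} and \eqref{mono}, $\sup|H_\beta-\iota|\to0$ uniformly in $\beta\in\cK_n$. By affine invariance we may assume that $\beta^0\in G_n$. Then $F_n\to\Phi$ uniformly, and consequently $\cK_n$ shrinks to $\beta^0$.

\emph{Step 3: $\tb$ avoids the boundary of $\cK_n$.} Let $E_n$ be the event that $\cK_n$ contains the disc with centre $\tb$ and radius $rn^{-1/2}$. We show that, for some $r>0$, $\pr(E_n)\ge\varepsilon/2$ for large $n$.

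Condition on the set $\{i:|X_i|\le1\}$ and on the observations whose indices are not in it. Write
\[
n^{-1}\textstyle\sum_i(X_i,X_i^2)=y_n+n^{-1/2}V_n,
\]
where $y_n$ is the conditional expectation. The unconditioned observations are independent and bounded, and their law tends to a truncated normal law. So the conditional law of $V_n$ tends in probability to a fixed nondegenerate Gaussian law. We use two facts from Bhattacharya \& Ranga Rao (1976, Sections 2 and 3). Weak convergence to such a law is uniform over convex sets. Under such a law, the $t$-neighbourhood of the boundary of any convex set has probability at most $Ct$. Note that this neighbourhood is a difference of two convex sets.

Now $\tb=\tau(y_n+n^{-1/2}V_n)$, where $\tau(x,y)=(x,(y-x^2)^{1/2})$ has derivative $L=\mathrm{diag}(1,1/2)$ at $(0,1)$. Fix $M>0$. On $\{\tb\in\cK_n,\ |V_n|\le M\}$, $y_n$ tends uniformly to $(0,1)$, so that $n^{1/2}(\tb-\tau(y_n))=LV_n+o(1)$. If moreover $E_n$ fails, then $LV_n$ is within $2r$ of the boundary of the convex set $n^{1/2}(\cK_n-\tau(y_n))$. This set is fixed by the conditioning. Hence
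\[
\pr(\tb\in\cK_n,\ E_n^c)\le Cr+\pr(|V_n|>M)+o(1).
\]
It remains to take $M$ large and $r$ small.

\emph{Step 4: small functions with prescribed moments.} For $g\in C_c^1$, let
\[
\mu(g)=\int g(\Phi(x))\,(1,x)\,dx\in\mathbb R^2 .
\]
We claim that each $v\in\mathbb R^2$ equals $\mu(g)$ for some $g\in C_c^1$ with $\sup_s\|g\|_s\le\eta$. Let $w_M$ be a smooth even function with $I_{[-M,M]}\le w_M\le I_{[-2M,2M]}$, and define $g$ by
\[
g(\Phi(x))=w_M(x)\Bigl\{\frac{t_1}{(1+x^2)^{1/2}}+\frac{t_2\,x}{1+x^2}\Bigr\}.
\]
By parity, $\mu(g)=(t_1I_1,t_2I_2)$, where $I_1,I_2\ge c\log M$. So $\mu(g)=v$ for some $t_1,t_2$ with $|t_1|+|t_2|\le C|v|/\log M$. On $J_k$ we then have $g^2\le C|v|^2/(k\log^2M)$, and $g$ vanishes on $J_k$ for $k>CM^2$. Summing over the blocks gives $\sup_s\|g\|_s^2\le C|v|^2/\log M$. A large $M$ proves the claim.

\emph{Step 5: the perturbed sample.} The process $B/q^{1/4}$ is continuous and vanishes at both ends. The functions $f/q^{1/4}$, $f\in C_c^1$, are dense in the separable space of such functions. By Lemma \ref{emp}, finitely many of the events $\{\sup|e_n-f|/q^{1/4}<\eta\}$ therefore cover a set of probability at least $1-\varepsilon/4$ for large $n$. Along a further subsequence, there are thus a fixed $f\in C_c^1$ and $\varepsilon_1>0$ such that
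\[
E_n^*=E_n\cap\{|e_n-f|\le\eta q^{1/4}\}\quad\text{satisfies}\quad\pr(E_n^*)\ge\varepsilon_1 .
\]
Take $g$ from Step 4 with $\mu(g)=\mu(f)$. Put $h=g-f$, so that $\mu(h)=0$. For large $n$, $\iota+n^{-1/2}h$ is a strictly increasing CDF on $[0,1]$. Define
\[
U_i'=(\iota+n^{-1/2}h)^{-1}(U_i),\qquad X_i'=F_n^{-1}(U_i').
\]
Let $\tb'$, $\hat H'_\beta$ and $\tP'_{d(s)}$ be computed from the $X'_i$. Let $e_n'$ be the empirical process of the $U'_i$, still centred at $\iota$. Then
\[
e_n'(u)=e_n(u+n^{-1/2}h(u))+h(u)=e_n(u)+h(u)+v_n(u).
\]
Here $v_n$ vanishes outside the support of $h$, and $\sup|v_n|=o_P(1)$ by equicontinuity. Integration by parts gives, for $k=1,2$,
\[
n^{-1/2}\sum_i\bigl((X_i')^k-X_i^k\bigr)=-\int kx^{k-1}(h+v_n)(F_n(x))\,dx .
\]
Since $F_n\to\Phi$ uniformly, the integrand vanishes outside a fixed compact set for large $n$. Since $\mu(h)=0$, the integral is $o_P(1)$. On $E_n$, where $\tb\to\beta^0$, this gives $n^{1/2}(\tb'-\tb)=o_P(1)$. Therefore $\tb'\in\cK_n$ on $E_n^*$, apart from a set of probability $o(1)$.

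\emph{Step 6: the perturbed sample is accepted.} Work on $E_n^*$. After removing a set of probability $o(1)$, we may assume that $\tb'\in\cK_n$, $|v_n|\le\eta q^{1/4}$ and $\zeta_n(2(S+1)/n)^{1/2}\le\eta$. Write $G=H_{\tb'}$, and recall from Step 2 that $\sup|G-\iota|\to0$. As $g$ is uniformly continuous with compact support, $|g\circ G-g|\le\eta q^{1/4}$ for large $n$.

If $q(G(p))\le4q(p)$, the decomposition $e_n'=(e_n-f)+v_n+g$ gives
\[
|e_n'(G(p))|\le4\eta\,q(p)^{1/4}+|g(p)| .
\]
Otherwise $q(G(p))\le\frac43|G(p)-p|$, so $G(p)$ lies outside the support of $h$ for large $n$. Then $e_n'(G(p))=e_n(G(p))$ and \eqref{rel} applies. Combining the two cases, there is an absolute constant $C_1$ such that
\[
n^{1/2}\|\hat H'_{\tb'}-\iota\|_s\le\tfrac43n^{1/2}\|G-\iota\|_s+C_1\eta,\qquad s\le S .
\]
By \eqref{equiv} and \eqref{hull},
\[
\tP'_{d(s)}\le\rho^{-1}(11\gamma^2+2C_1^2\eta^2)(N_s+\tilde c_n).
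\]
Choose $\gamma^2=\rho\eta_0/22$ and $\eta^2=\rho\eta_0/(4C_1^2)$. Then the perturbed sample satisfies \eqref{force}, so it is accepted with probability at least $\varepsilon_1-o(1)$.

The $U_i'$ are independent with density $1+n^{-1/2}\dot h$, where $\dot h$ is the derivative of $h$. Under the uniform law, their likelihood ratio has second moment $(1+n^{-1}\int\dot h^2)^n\le\exp(\int\dot h^2)$. By the Cauchy--Schwarz inequality, the original sample is accepted with probability at least $(\varepsilon_1-o(1))^2\exp(-\int\dot h^2)$ along the subsequence. As $h$ does not depend on $n$, the test is not consistent. \qed

\subsection{Proof of Corollary \ref{c1}}

The positive statements follow from \eqref{b1} and Proposition \ref{p3}. For the negative ones we may take $F_0=\Phi$, and then $\delta_0\ge\delta$. Fix a smooth $\psi\ne0$, supported in $[1/3,2/3]$, with $\int\psi=\int x\psi=0$ and $|\psi'|\le\varphi(1)$. Let $F_n=\Phi+\psi_n$, where $\psi_n$ is defined as follows. If $N\ge n^{1/2}$, put $\psi_n=n^{-1/2}\psi$. Otherwise put $\psi_n(x)=l\,\psi((x-z)/l)$ on each cell $[z,z+l]\subset[0,1]$ between consecutive points $\Phi^{-1}(j/N)$, and $\psi_n=0$ elsewhere. These cells have $l\asymp1/N$. In both cases $F_n$ is a CDF with mean 0 and variance 1, and $\int\psi_n^2\asymp r_n^2$.

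With $\Phi_\beta(x)=\Phi((x-\beta_1)/\beta_2)$, we have $\delta(F_n)^2=\inf_\beta\int(F_n-\Phi_\beta)^2d\Phi_\beta$. By \eqref{mono}, only $\beta$ near $\beta^0$ matter. For such $\beta$, the integral over $[-1,0]$ is at least $c|\beta-\beta^0|^2$, and the integral over $[0,1]$ is at least $(cr_n-C|\beta-\beta^0|)_+^2$. Hence $\delta(F_n)\ge cr_n$.

Along indices with $N\ge n^{1/2}$, the alternatives and $\Phi$ are mutually contiguous, so no test of level $\alpha$ is consistent. Along the other indices, $F_n=\Phi$ at the grid quantiles, so the test of $\mathbb H_0$ has power at most $\alpha$. Moreover, if $r$ is small and $|\beta-\beta^0|\le rn^{-1/2}$, the points $\beta_1+\beta_2\Phi^{-1}(j/N)$ avoid the support of $\psi_n$. By \eqref{Lam0}, we then have $\Lambda_n(F_n,\beta)=\Lambda_n(\Phi,\beta)\le Cr\le\gamma$. By the central limit theorem, $\tb$ lies in this disc with probability bounded away from 0. Proposition \ref{p4}(ii), applied along these indices, finishes the proof. \qed

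\subsection{Proof of Corollary \ref{c2}}

We drop the index $n$ from $\epsilon_n$ and $\theta_n$, and write $F_n=\Phi-\epsilon w$ with $w(x)=\Phi(x)-\Phi(x-\theta)$. Let $\theta$ be large and $|\beta-\beta^0|\le1/4$. Then $0\le w\le1$, and $w(\beta_1+\beta_2z)\le e^{-z^2/8}$ for $|z|>8\theta$. Summing over the blocks $J_k$ gives
\begin{equation}\label{w}
\|w(\beta_1+\beta_2z_{\cdot})\|_s^2\le C\min(\theta^2,s+1).
\end{equation}
Also $w\ge1/4$ on $[0,\theta/2]$, and this interval contains $z_p$ for $p$ in the upper half of $J_k$ when $k\le c\theta^2$. Hence $\Gamma_n(F_n)^2\asymp n\epsilon^2\min(\theta^2,S)$. Part (i) follows from Proposition \ref{p2}, applied along subsequences on which $a_n$ converges.

For (ii), write $X_i=Z_i+\theta I_i$, with independent standard normal $Z_i$ and Bernoulli$(\epsilon)$ variables $I_i$. If $n\epsilon$ is bounded along a subsequence, all the $I_i$ vanish with probability bounded away from 0, and the test is not consistent. So assume that $n\epsilon\to\infty$. The sample covariance of the $Z_i$ and the $I_i$ is $O_P((\epsilon/n)^{1/2})=o_P(\epsilon)$. With $s_Z^2$ the sample variance of the $Z_i$, it follows that
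\begin{equation}\label{mom}
\tb_1=\bar Z+\epsilon\theta(1+o_P(1)),\qquad\tb_2^2=s_Z^2+\epsilon\theta^2(1+o_P(1)).
\end{equation}

Suppose that $n^{1/2}\epsilon\theta^2\to\infty$. For every $\beta$, we have $|\beta_1+(\beta_2-1)z|\ge|\beta_2-1|/2$ on one of the intervals $[1/2,1]$ and $[-1,-1/2]$. For large $n$, each of them contains at least $cN$ grid quantiles. So \eqref{Lam} gives
\[
\Lambda_n(F_n,\beta)\ge n^{1/2}\{c\min(|\beta_2-1|,1)-C\epsilon\}.
\]
By \eqref{mom}, $\min(|\tb_2-1|,1)\ge c\min(\epsilon\theta^2,1)$ with probability tending to 1. This is of larger order than both $\epsilon$ and $n^{-1/2}$. Hence $\Lambda_n(F_n,\tb)\to\infty$ in probability, and the test is consistent by Proposition \ref{p4}(i).

Suppose instead that $n^{1/2}\epsilon\theta^2$ has a finite limit along a subsequence. There $n^{1/2}\epsilon\theta\to0$, and by \eqref{mom}, $n^{1/2}(\tb-\beta^0)$ has a nondegenerate Gaussian limit. If $|\beta-\beta^0|\le rn^{-1/2}$, then \eqref{Lam}, \eqref{lip} and \eqref{w} give
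\[
\Lambda_n(F_n,\beta)\le Cr+Cn^{1/2}\epsilon\theta\le\gamma
\]
for small $r$ and large $n$. The estimator lies in this disc with probability bounded away from 0. By Proposition \ref{p4}(ii), the test is not consistent. \qed

\end{document}
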